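# Optimization on Radon-Nikodym sets by a single power and by other perturbations of prescribed form

Claude

*Autonomous unpublished manuscript*

This note concerns the existence of maximum points in real Banach spaces when the function may be modified only by a term whose shape is fixed in advance.

Let $C$ be a nonempty bounded closed convex subset of a Banach space $X$, with the Radon-Nikodym property, and let $f$ be upper semicontinuous and bounded above on $C$. Stegall's principle [12], [11] says that $f+x^*$ attains its strong maximum for all $x^*$ in a dense $G_\delta$ subset of $X^*$. Finet and Georgiev [8] proved the same for $n$-homogeneous polynomials, $n$ odd. Their proof adds the $n$-th power of a new functional at each step, so it gives no bound on the number of functionals on which the perturbation depends. We ask how many are needed.

The answer is one. Under the same hypotheses, $f+\langle x^*,\cdot\rangle^n$ attains its strong maximum for a dense $G_\delta$ set of functionals $x^*$ (Theorem 4). If $C$ lacks the Radon-Nikodym property, there is an $f$ for which no small continuous function of finitely many functionals produces a maximum (Theorem 6).

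This is a case of a wider problem. Fix a function $h$ on a Banach space $Y$, and allow only the perturbations $h\circ T$ with $T:X\to Y$ bounded and linear. For $h$ uniformly continuous on bounded sets, we determine exactly when a generic $T$ produces a maximum for all $C$ and $f$ as above (Theorem 3). If $\dim Y<\infty$, the condition is just that $h$ have no local maximum. No convexity, smoothness or Lipschitz condition is involved. For $Y=\mathbf R$ we also determine all continuous $h$ for which the maximum is generically strong (Theorem 5).

The closest earlier results concern particular functions $h$, or $f$ of a particular kind. The case $h(t)=t$ is Stegall's principle. The case $h=\|\cdot\|$, $f=0$ is Bourgain's theorem on norm attaining operators [2], [13]; see [10] for a recent account. Aron, Finet and Werner [1] and Choi and Kim [5] obtained norm attaining multilinear forms and polynomials from the Radon-Nikodym property. Deville and Maaden [6] obtained smooth perturbations from it, but of no prescribed form. Ekeland and Lebourg [7] treated nonlinear dependence on a parameter, under differentiability assumptions on that dependence and on the parameter space. Neither assumption is available here.

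We write $B(y;r)$ for closed balls, $B_X$ for the unit ball and $L(X,Y)$ for the space of bounded operators. Local maxima are not required to be strict.

**Definition 1.** *The slices of an upper bounded function $g$ on a set $A$ are the sets*
$$S(g,\alpha)=\{x\in A: g(x)\ge \sup g(A)-\alpha\},\qquad \alpha>0 .$$
*The function $g$ attains its strong maximum if it has a maximum point to which every maximizing sequence converges. A bounded set has the Radon-Nikodym property (RNP) if each of its nonempty subsets is dentable, that is, has slices $S(x^*,\alpha)$, $x^*\in X^*$, of arbitrarily small diameter. We call $(C,f)$ an RN pair in $X$ if $C\subset X$ is nonempty, bounded, closed and convex with the RNP, and $f:C\to\mathbf R$ is upper semicontinuous and bounded above.*

**Definition 2.** *A function $h:Y\to\mathbf R$ is ascending if for all $R,r>0$*
$$\inf_{\|y\|\le R}\big(\sup h(B(y;r))-h(y)\big)>0 .$$

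By compactness, a continuous function on a finite dimensional space is ascending if and only if it has no local maximum point. Examples are $t^n$ for every $n\ge1$, and the determinant and the spectral radius on square matrices. The norm of any nonzero Banach space is ascending.

**Theorem 3.** *Let $Y$ be a Banach space and let $h:Y\to\mathbf R$ be uniformly continuous on bounded sets. The following are equivalent.*

*(i) $h$ is ascending.*

*(ii) For every RN pair $(C,f)$ in any space $X$ there is a dense $G_\delta$ set $\Omega\subset L(X,Y)$ with the following property. For $T\in\Omega$, every maximizing sequence of $f+h\circ T$ has a subsequence converging to a maximum point, and all maximum points lie on one line through the origin.*

*(iii) For every RN pair $(C,f)$ in any space $X$, the operators $T$ for which $f+h\circ T$ attains its supremum are dense in $L(X,Y)$.*

**Theorem 4.** *Let $P$ be an ascending continuous $n$-homogeneous polynomial on $Y$, for instance $P(t)=t^n$ on $\mathbf R$. Let $(C,f)$ be an RN pair in $X$. Suppose that $n$ is odd, or that $n$ is even and $C\cap(-C)\subset\{0\}$. Then $f+P\circ T$ attains its strong maximum for all $T$ in a dense $G_\delta$ subset of $L(X,Y)$.*

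Applied to $f+\varphi$, this shows that for odd $n$ every continuous $n$-homogeneous polynomial $\varphi$ becomes a good perturbation after adding one arbitrarily small $n$-th power. The denseness assertion of [8] follows.

For $h:\mathbf R\to\mathbf R$ and $\mu\in\mathbf R$, put $h_\mu(t)=h(t)-\mu\log|t|$, $t\neq0$.

**Theorem 5.** *Let $h:\mathbf R\to\mathbf R$ be continuous. The following are equivalent.*

*(i) For every RN pair $(C,f)$ in any space $X$, the function $f+h\circ x^*$ attains its strong maximum for all $x^*$ in a dense $G_\delta$ subset of $X^*$.*

*(ii) The following three conditions hold:*

- *(a) $h$ has no local maximum point;*
- *(b) $\displaystyle\limsup_{t\downarrow0}\frac{h(t)-h(0)}{t}\ \ge\ \liminf_{t\uparrow0}\frac{h(t)-h(0)}{t}$;*
- *(c) there is a function $\psi:\mathbf R\to\mathbf R$ such that $\psi(th'(t))=t$ for almost every $t$, and $\psi(\mu)=t$ whenever $t$ is a local maximum point of $h_\mu$.*

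*If $h$ is of class $C^2$, these statements hold if and only if $t\mapsto th'(t)$ is one-to-one.*

A continuous function without local maxima on an open interval is strictly monotone, or strictly decreasing and then strictly increasing. Thus (a) makes $h$ differentiable almost everywhere, as (c) requires. For $h(t)=t^n$ we have $th'(t)=nt^n$, which accounts for the parity condition in [8].

**Theorem 6.** *Let $C\subset X$ be bounded, closed and convex, without the RNP. There is a bounded upper semicontinuous $f$ on $C$ such that $f+g\circ T$ does not attain its supremum whenever $d\in\mathbf N$, $T\in L(X,\mathbf R^d)$, $g:\mathbf R^d\to\mathbf R$ is continuous and $|g\circ T|<1$ on $C$.*

Besides Stegall's principle, we use three known facts.

(F1) A bounded closed convex set has the RNP if and only if all martingales with values in it, relative to finite algebras, converge almost surely. If it fails the RNP, it contains a separable closed convex set which is not dentable [4].

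(F2) (Šmulyan) The support function of a bounded set is Fréchet differentiable at $x^*$ if and only if $x^*$ determines slices of that set of arbitrarily small diameter [11].

(F3) (Fort [9]) An upper semicontinuous map from a completely metrizable space to the nonempty compact subsets of a metric space is lower semicontinuous at every point of a dense $G_\delta$ set.

Given $(C,f)$ and $h$, we put
$$G(T)=\sup_C\,(f+h\circ T)$$
and denote by $M(T)$ the set of maximum points of $f+h\circ T$. Rescaling the norm, we assume $C\subset B_X$. The map $T\mapsto h\circ T$ is continuous for uniform convergence on $C$. Hence $G$ is continuous, and for given $T$ and $\alpha$,
$$S(f+h\circ T',\alpha/2)\subset S(f+h\circ T,\alpha)\quad\text{for all $T'$ near $T$.}\tag{1}$$

The proof of Theorem 3 rests on two lemmas.

**Lemma 7.** *Let $C$ be bounded, closed and convex with the RNP, and let $D$ be a nonempty subset of $K=[0,1]\,C$. Then the functionals which determine slices of $D\cup(-D)$ of arbitrarily small diameter are dense in $X^*$.*

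**Proof.** The set $\hat K=\{(\lambda x,\lambda):x\in C,\ 0\le\lambda\le1\}$ is closed and convex, and so is its projection $K$. We first check that $K$ has the RNP.

Let $(Z_k)$ be a $K$-valued martingale relative to finite algebras $\mathcal F_k$ and a probability $\mathbf P$. Choose $\mathcal F_k$-measurable $\lambda_k$ with $(Z_k,\lambda_k)\in\hat K$. Let $\lambda$ be the weak limit in $L_2$ of a subsequence of $(\lambda_k)$, and put $L_k=\mathbf E(\lambda\,|\,\mathcal F_k)$. By convexity and closedness, $(Z_k,L_k)\in\hat K$. Also $L_k\to\lambda$ almost surely. Now $Z_k/L_k$ is a $C$-valued martingale for the measure $\lambda\,d\mathbf P$, so $Z_k$ converges almost surely on $\{\lambda>0\}$. On $\{\lambda=0\}$ it tends to $0$ almost surely. By (F1), $K$ has the RNP.

Apply Stegall's principle to the zero function on the closed convex hull of $D$. By (F2), the support functions of $D$ and of $-D$ are both Fréchet differentiable on a dense $G_\delta$ set. Their maximum is the support function of $D\cup(-D)$. It agrees locally with one of the two, except on the boundary of the closed set where they coincide. This boundary is nowhere dense, and (F2) finishes the proof. ∎

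The next lemma uses a rank one correction, as Bourgain and Stegall do for the norm. To handle an arbitrary $h$, we apply Lemma 7 to a set built from the distances to the superlevel sets of $h$.

**Lemma 8.** *Let $h$ be ascending and uniformly continuous on bounded sets, and let $(C,f)$ be an RN pair with $C\subset B_X$. For every $T_0\in L(X,Y)$ and $0<\varepsilon<1$ there are $T$ with $\|T-T_0\|<\varepsilon$, $\alpha>0$ and $x_0\in X$ such that*
$$S(f+h\circ T,\alpha)\subset \mathbf R x_0+\varepsilon B_X .$$

**Proof.** If some slice of $f+h\circ T_0$ lies in $\varepsilon B_X$, take $T=T_0$. Assume that none does.

Put $R=\|T_0\|+1$ and $r=\varepsilon^2/2$. Choose $\omega>0$ such that $\sup h(B(y;r))>h(y)+2\omega$ for $\|y\|\le R$. Let $c=G(T_0)+\omega$, and for $x\in C$ define
$$\rho(x)=\inf\{\|y-T_0x\| : y\in Y,\ f(x)+h(y)\ge c\},$$
with $\inf\emptyset=\infty$. Since $c>G(T_0)$, uniform continuity gives $\delta>0$ with $\rho\ge\delta$ on $C$. Therefore
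$$D=\{x/\rho(x):x\in C,\ \rho(x)<\infty\}\subset\delta^{-1}[0,1]\,C .$$
There is $x_1\in S(f+h\circ T_0,\omega)$ with $\|x_1\|>\varepsilon$, and the choice of $\omega$ gives $\rho(x_1)\le r$. So $D$ contains a vector of norm greater than $2/\varepsilon$.

Apply Lemma 7 to $\delta D$ and multiply the resulting functional by a positive number. We obtain $x^*\in X^*$ and $0<\eta\le1/4$ such that
$$\sup_D|x^*|=1,\qquad \|x^*\|<\varepsilon/2,$$
and the set $W=\{w\in D\cup(-D):x^*(w)\ge1-2\eta\}$ has diameter at most $1$.

Choose $x_0\in C$ with $\rho(x_0)<(1+\eta)|x^*(x_0)|$. Then choose $y_0\in Y$ with
$$f(x_0)+h(y_0)\ge c,\qquad \|y_0-T_0x_0\|<(1+\eta)|x^*(x_0)| .$$
Put
$$u=\frac{y_0-T_0x_0}{x^*(x_0)},\qquad Tx=T_0x+x^*(x)\,u .$$
Then $\|u\|<1+\eta$ and $\|T-T_0\|<\varepsilon$. Since $Tx_0=y_0$, we have $G(T)\ge c$.

Take $\alpha>0$ such that $\sup h(B(y;\eta\delta))>h(y)+\alpha$ for $\|y\|\le R$. Let $x\in S(f+h\circ T,\alpha)$. Some $y\in B(Tx;\eta\delta)$ satisfies $f(x)+h(y)\ge c$. Hence $\rho(x)$ is finite and
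$$\rho(x)\le(1+\eta)|x^*(x)|+\eta\delta\le(1+\eta)|x^*(x)|+\eta\rho(x).$$
It follows that $|x^*(x)|/\rho(x)\ge(1-\eta)/(1+\eta)\ge1-2\eta$. Thus $W$ contains one of $\pm x/\rho(x)$. It also contains one of $\pm x_0/\rho(x_0)$. Consequently
$$\operatorname{dist}(x,\mathbf Rx_0)\le\rho(x)\le2|x^*(x)|<\varepsilon .\qquad ∎$$

**Proof of Theorem 3.** (i)⇒(ii). Let $U_j$ be the set of $T$ such that some slice of $f+h\circ T$ lies in $\mathbf Rx_0+j^{-1}B_X$ for some $x_0$. It is open by (1) and dense by Lemma 8. So $\Omega=\bigcap_j U_j$ is a dense $G_\delta$ set.

Let $T\in\Omega$. For every $j$, a maximizing sequence eventually lies within $1/j$ of a bounded segment. Hence it is totally bounded and has a convergent subsequence. The limit is a maximum point by upper semicontinuity. Any two maximum points lie, for every $j$, within $1/j$ of a common line through $0$, so they are linearly dependent.

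(ii)⇒(iii) is clear.

(iii)⇒(i). Suppose that $h$ is not ascending. Then there are $r>0$ and a bounded sequence $(v_k)$ such that
$$\varepsilon_k=\sup h(B(v_k;r))-h(v_k)\to0 .$$
Let $Q:\ell_1(\Gamma)\to Y$ map the unit ball onto $B_Y$; one may take $\Gamma=B_Y$. Put $X=\ell_1\oplus_\infty\ell_1(\Gamma)$ and $C=B_X$, which has the RNP. Define
$$T_0(a,z)=\sum_k a_kv_k+\tfrac r2\,Qz .$$
Let $f=-h(v_k)-\varepsilon_k-1/k$ on $F_k=\{e_k\}\times B_{\ell_1(\Gamma)}$, and $f=-N$ elsewhere. For large $N$, the function $f$ is upper semicontinuous, and $f+h\circ T\le-1$ outside $\bigcup F_k$ whenever $\|T-T_0\|\le r/8$.

Fix such a $T$. Since $T(F_k)\subset B(v_k;r)$, we have $f+h\circ T\le-1/k$ on $F_k$. On the other hand, $z\mapsto T(0,z)$ is within $r/8$ of $\frac r2Q$. By successive approximation, its image of the unit ball contains $\frac{3r}8B_Y$. As $\|T(e_k,0)-v_k\|\le r/8$, we get $v_k\in T(F_k)$, and so $G(T)\ge-\varepsilon_k-1/k$ for all $k$. Thus $G(T)=0$, and this value is not attained. This contradicts (iii). ∎

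For ascending $h$, the map $M$ has nonempty compact values on $\Omega$. It is upper semicontinuous there: if $T_j\to T\in\Omega$ and $x_j\in M(T_j)$, then $(x_j)$ is maximizing for $f+h\circ T$. By (F3) there is a dense $G_\delta$ set $\Omega_0\subset\Omega$ such that
$$T\in\Omega_0,\ x\in M(T)\quad\Longrightarrow\quad \operatorname{dist}(x,M(T'))\to0\ \text{ as } T'\to T,\ T'\in\Omega.\tag{2}$$
For $T\in\Omega$, the maximum is strong as soon as $M(T)$ is a singleton.

**Proof of Theorem 4.** Let $T\in\Omega_0$ and $x\in M(T)$. For $T+A\in\Omega$, use (2) to choose $x_A\in M(T+A)$ with $x_A\to x$ as $A\to0$. Then
$$P(Tx+Ax)-P(Tx)\le G(T+A)-G(T)\le P(Tx_A+Ax_A)-P(Tx_A).$$
Both outer terms equal $P'(Tx)(Ax)+o(\|A\|)$. Since $G$ is continuous and $\Omega$ is dense, $G$ is differentiable at $T$, and $G'(T)A=P'(Tx)(Ax)$ for every $x\in M(T)$.

Suppose that $M(T)$ has two points. We can write them as $x\ne0$ and $\lambda x$, and the hypothesis on $n$ and $C$ gives $\lambda^n\ne1$. By homogeneity,
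$$P'(Tx)(Ax)=G'(T)A=\lambda^nP'(Tx)(Ax)\quad\text{for all }A .$$
Hence $P'(Tx)=0$. Taylor's formula now gives
$$G(T+A)\ge G(T)-c\|A\|^2\qquad(\|A\|\le1),$$
with $c$ depending only on $P$ and on a bound for $\|T\|$.

If $M(T_0)$ has two points for some $T_0\in\Omega_0$, then by (2) so does $M(T)$ for all $T\in\Omega_0$ in a small ball $U$ around $T_0$. By continuity, $|G(T)-G(T')|\le c\|T-T'\|^2$ on $U$, so $G$ is constant on $U$. But $M(T_0)$ contains some $x\neq0$, and $\{Tx:T\in U\}$ is a neighbourhood of $T_0x$. Since $P$ is ascending, $G(T)>G(T_0)$ for some $T\in U$, a contradiction. So $M(T)$ is a singleton for every $T\in\Omega_0$. ∎

For Theorem 5 we first solve the problem on a line. We use the envelopes of generalized convexity; condition (c) is a nonsmooth relative of the twist condition of optimal transport [14].

Let $g$ be a bounded continuous function on a bounded open interval $J$. Call $t\in\mathbf R$ a *contact point* of $g$ at $\tau\in J$ if
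$$g(\tau')-g(\tau)\ge h(e^{\tau'-\tau}t)-h(t)\qquad\text{for all }\tau'\in J.\tag{3}$$
Call $g$ a *double envelope* if some bounded set contains, for each $\tau\in J$, two distinct contact points at $\tau$.

**Lemma 9.** *Let $h:\mathbf R\to\mathbf R$ be continuous and satisfy (a). Then (c) holds if and only if there is no double envelope.*

**Proof.** If some $h_\mu$ has two local maximum points, then (c) fails, and $g(\tau)=\mu\tau$ on a short interval is a double envelope. So we may assume that each $h_\mu$ has at most one.

Let $\Sigma$ be the set of $\mu$ for which $h_\mu$ has a local maximum point, and call this point $m(\mu)$. Being the only one, it is strict. Maximizing $h_\mu$ over a small fixed interval around $m(\mu_0)$, we see that $\Sigma$ is open and $m$ is continuous. We also see that each $\mu_0\in\Sigma$ is interior to a compact interval $\Lambda\subset\Sigma$ such that, for some $\beta>0$,
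$$h(e^\Delta m(\mu))-h(m(\mu))\le\mu\Delta\qquad(\mu\in\Lambda,\ |\Delta|\le\beta).\tag{4}$$

We write $t=\pm e^s$ and $H(s)=h(\pm e^s)$, with the sign of the points under consideration. Then $h_\mu(t)=H(s)-\mu s$.

*Step 1: valleys and critical pairs.* Fix a sign and rational numbers $a<b$ and $\kappa>0$. Let $V$ be the set of pairs $(\pm e^s,\mu)$ such that $a+\kappa\le s\le b-\kappa$ and the function $s'\mapsto H(s')-\mu s'$ is nonincreasing on $[a,s]$ and nondecreasing on $[s,b]$. Put
$$K_V=\{\pm e^s:a+\kappa\le s\le b-\kappa\},\qquad I_V=\{\pm e^s:a<s<b\}.$$
There are countably many such sets $V$, and each is closed. We call their elements *valleys*. No $h_\mu$ is constant on an interval, so the monotonicity above is strict. Hence, within one $V$, the number $s$ is a nondecreasing function of $\mu$, and $h_\mu$ has no local maximum in $I_V$.

Call a pair $(\pm e^s,\mu)$ *critical* if $H(s')-H(s)\le\mu(s'-s)+o(|s'-s|)$ as $s'\to s$. We claim that, with countably many exceptions, a critical pair is a valley or has the form $(m(\mu),\mu)$.

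If a critical pair $(t,\mu)$ is of neither kind, then $H(s')-\mu s'$ is strictly monotone near $s$. Say it increases on $[s-\delta,s+\delta]$. For small $\theta>0$, the function $H(s')-(\mu+\theta)s'$ is smaller at $s-\delta$ than at $s$. By criticality, it is also smaller just to the right of $s$ than at $s$. So it has a local maximum in $(s-\delta,s+\delta)$. As $\delta$ can be taken arbitrarily small, $m(\mu+\theta)\to t$ when $\theta\downarrow0$. In the decreasing case the same holds for $m(\mu-\theta)$. Continuity of $m$ excludes $\mu\in\Sigma$. Thus $\mu$ is an endpoint of a component of $\Sigma$, and $t$ is a one-sided limit of $m$ there. The claim follows.

*Step 2: (c) excludes double envelopes.* Suppose that $g$ is a double envelope. It is not constant on any interval, since otherwise a nonzero contact point would be a local maximum point of $h$. If $0$ is a contact point at $\tau$, then $g(\tau)=\inf g$. So, shrinking $J$, we may assume that each $\tau$ has two nonzero contact points.

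If $g(\tau)-\mu\tau$ had a local maximum at some $\tau$, both contact points would be local maximum points of $h_\mu$. This is impossible for every $\mu$, so $g$ is strictly convex.

At each point $\tau$ where $g$ is differentiable, choose a nonzero contact point $t(\tau)\ne\psi(g'(\tau))$. By (3), the pair $(t(\tau),g'(\tau))$ is critical. By (c), it is not of the form $(m(\mu),\mu)$. Since $g'$ is one-to-one, the pair is a valley for all but countably many $\tau$. At a critical valley $(t,\mu)$, the function $h$ is differentiable and $th'(t)=\mu$. Therefore, for these $\tau$, the point $t(\tau)$ lies in the null set where $\psi(th'(t))=t$ fails.

Split these $\tau$ into countably many sets $A$, so that on each $A$ the pairs belong to one $V$ and $\operatorname{diam}A<\kappa$. Take $\tau<\tau'$ in $A$, with corresponding values $s,s'$ and $\mu<\mu'$, and put $\Delta=\tau'-\tau$. By (3), used at $\tau$ and at $\tau'$,
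$$H(s+\Delta)-H(s)\le g(\tau')-g(\tau)\le H(s')-H(s'-\Delta).$$
All these arguments of $H$ lie in $[a,b]$. If $l=s+\Delta-s'$ were positive, we would get
$$\mu' l\le H(s'+l)-H(s')\le H(s)-H(s-l)\le\mu l,$$
which is false. So $s'-s\ge\tau'-\tau$. Thus each $A$ is a Lipschitz image of a null set. It follows that $J$ is null, a contradiction.

*Step 3: construction of envelopes.* Put $w(t)=th'(t)$ where this is defined, and let $A_V=\{t:(t,w(t))\in V\}$. On the Borel set $A_V$, the function $w$ is strictly increasing in $s$. Let $\nu_V$ be the image under $w$ of the measure $ds$ on $A_V$. It is finite, has no atoms, and is carried by $w(A_V)$.

Let $\nu\le\nu_V$ be a nonzero positive measure with compact support. On $J=(0,\nu(\mathbf R))$ define
$$q(\tau)=\inf\{\mu:\nu((-\infty,\mu])\ge\tau\},\qquad g_\nu(\tau)=\int_0^\tau q .$$
We show that the convex function $g_\nu$ has a contact point in $K_V$ at every $\tau\in J$.

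The function $q$ carries Lebesgue measure on $J$ to $\nu$. So for $\tau$ in a set $J_0$ of full measure, $q(\tau)=w(t(\tau))$ with $t(\tau)=\pm e^{s(\tau)}\in A_V$. For $\tau<\tau'$ in $J_0$,
$$\tau'-\tau=\nu([q(\tau),q(\tau')])\le\nu_V([q(\tau),q(\tau')])\le s(\tau')-s(\tau).$$
Take a partition $\tau=\tau_0<\dots<\tau_N=\tau'$ by points of $J_0$, and put $s_i=s(\tau)+\tau_i-\tau$. Then $a\le s_{i-1}<s_i\le s(\tau_i)$. By the definition of $V$,
$$H(s_i)-H(s_{i-1})\le q(\tau_i)(\tau_i-\tau_{i-1}).$$
Summing and refining the partition gives (3) for $t=t(\tau)$. The case $\tau'<\tau$ is symmetric, using the nondecreasing side of the valleys. By continuity, $t(\tau)$ is a contact point at $\tau$. Compactness of $K_V$ then gives a contact point in $K_V$ at every point of $J$.

*Step 4: the absence of double envelopes implies (c).* Assume that there is no double envelope.

First, $\nu_V(\Sigma)=0$ for every $V$. Otherwise, take $\Lambda$ and $\beta$ as in (4) with $\nu_V(\Lambda)>0$. Let $\nu$ be a small multiple of $\nu_V|_\Lambda$, of mass less than $\beta$. By (4) and the convexity of $g_\nu$, the point $m(q(\tau))$ is a contact point at $\tau$. For $\tau\in J_0$ it lies in the compact set $m(\Lambda)\setminus I_V$. So every $\tau\in J$ has a contact point in this set, and another in $K_V$. Then $g_\nu$ is a double envelope.

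Second, if $K_V\cap K_{V'}=\emptyset$, then $\nu_V$ and $\nu_{V'}$ are mutually singular. Otherwise they dominate a common nonzero measure $\nu$ with compact support, and $g_\nu$ is a double envelope.

These two facts allow us to discard countably many null sets so that, for the remaining $t$,

- $w(t)\notin\Sigma$ whenever $t\in A_V$;
- $w(t)\ne w(t')$ whenever $t\in A_V$, $t'\in A_{V'}$ and $K_V\cap K_{V'}=\emptyset$.

Two valleys with different first coordinates always belong to such sets $V,V'$. Moreover, $(t,w(t))$ is critical for almost every $t$. By Step 1, for almost every $t$ it is a valley or $t=m(w(t))$. We can therefore define $\psi=m$ on $\Sigma$, put $\psi(w(t))=t$ for the remaining $t$ that give valleys, and set $\psi=0$ elsewhere. This proves (c). ∎

**Proof of Theorem 5.** We may assume $h(0)=0$.

(i)⇒(ii). Condition (a) follows from Theorem 3.

Suppose that (b) fails. Choose distinct nonzero $\mu_1,\mu_2$ strictly between its two sides. Then $h(t)\le\mu t$ for all $t$ near $0$ and all $\mu$ near $\mu_1$ or $\mu_2$. For a small $\eta>0$, consider in $X=\mathbf R^2$ the two disjoint segments $\{\mu_i^{-1}(1,u):|u|\le\eta\}$, and let $C$ be a disc containing them. Let $f=-u$ on the segments, and let $f$ be a large negative constant elsewhere.

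For $x^*=(\xi,\zeta)$ near $(0,1)$, the value of $f+h\circ x^*$ on the $i$-th segment is
$$-u+h\Big(\frac{\xi+\zeta u}{\mu_i}\Big)\le-u+\frac{\mu_i}{\zeta}\cdot\frac{\xi+\zeta u}{\mu_i}=\frac\xi\zeta ,$$
with equality at $u=-\xi/\zeta$. So an open set of functionals gives two maximum points, contrary to (i).

Suppose that (c) fails, and let $g$ be a double envelope on $J$. On a large compact interval $C\subset X=\mathbf R$, define the upper semicontinuous function
$$f(x)=\inf_{\tau\in J}\big(g(\tau)-h(e^\tau x)\big).$$
For $\tau\in J$ we have $f(x)+h(e^\tau x)\le g(\tau)$. By (3), equality holds at $x=e^{-\tau}t$ for both contact points $t$. This again contradicts (i).

(ii)⇒(i). Take $\Omega$ and $\Omega_0$ as above. Let $W_j$ be the set of $x^*$ whose oscillation on some slice of $f+h\circ x^*$ is less than $1/j$. It is open by (1).

To see that $W_j$ is dense, fix $x^*$ and let $E$ be the closure in $\mathbf R^2$ of $\{(x^*(x),f(x)):x\in C\}$. Then
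$$g(\tau):=G(e^\tau x^*)=\max_{(a,r)\in E}\big(r+h(e^\tau a)\big).$$
Each maximizer $(a,r)$ gives a contact point $e^\tau a$ of $g$ at $\tau$. By Lemma 9, every interval contains a $\tau$ for which all maximizers have the same first coordinate. For such $\tau$, compactness gives $e^\tau x^*\in W_j$.

Thus $\Omega_1=\Omega_0\cap\bigcap_jW_j$ is a dense $G_\delta$ set, and each $x^*\in\Omega_1$ is constant on $M(x^*)$. We show that $M(x_0^*)$ is a singleton for every $x_0^*\in\Omega_1$.

Otherwise it contains points $x\neq0$ and $\lambda x$ with $\lambda<1$. Choose $z^*$ with $z^*(x)=1$, and numbers $\max(\lambda,0)<q<p<1$. By (2) there is an open ball $U$ around $x_0^*$ such that, for $x^*\in U\cap\Omega_1$, the set $M(x^*)$ contains points $x',x''$ with $z^*(x')>p$ and $z^*(x'')<q$. These points are distinct, they lie on a line through $0$, and $x^*$ takes the same value at both. So $x^*$ vanishes at both, and for all real $t$,
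$$G(x^*+tz^*)-G(x^*)\ge\max\{h(tz^*(x')),\,h(tz^*(x''))\}.\tag{5}$$
By (a), either $h$ has its minimum at $0$ or it is strictly monotone near $0$.

*Case 1: $h$ has its minimum at $0$.* By (5) and continuity, $G(x^*+tz^*)\ge G(x^*)+h(pt)$ for all $x^*\in U$, and $h(pt)>0$ for $t\neq0$. Using this at $x_0^*$ with a small $t$, and then at $x_0^*+tz^*$ with $-t$, gives a contradiction.

*Case 2: $h$ is strictly monotone near $0$.* Replacing $h(t)$ by $h(-t)$ affects neither (i) nor (ii), so we may suppose that $h$ increases near $0$. By (5) and continuity, for all small $t>0$ and all $x^*\in U$,
$$G(x^*+tz^*)-G(x^*)\ge h(pt),\qquad G(x^*-tz^*)-G(x^*)\ge h(-qt).$$
Fix $L>0$ with $x_0^*+Lz^*\in U$, and put $\gamma=(G(x_0^*+Lz^*)-G(x_0^*))/L$. Adding the inequalities over $N=\lfloor L/t\rfloor$ steps gives
$$Nh(pt)\le G(x_0^*+Ntz^*)-G(x_0^*)\le-Nh(-qt).$$
Taking $L/t$ to be a large integer shows that $\gamma>0$. Letting $t\downarrow0$, we obtain
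$$\limsup_{t\downarrow0}\frac{h(t)}t\le\frac\gamma p<\frac\gamma q\le\liminf_{t\uparrow0}\frac{h(t)}t ,$$
contrary to (b). This proves (i).

Finally, let $h$ be of class $C^2$ and put $w(t)=th'(t)$. If $w$ is one-to-one, then it is strictly monotone and $w(0)=0$, so $h'$ has a constant sign off $0$. Conditions (a), (b) and (c) follow, with $\psi$ extending $w^{-1}$. If $w$ is not one-to-one, then it is constant on an interval or takes a whole interval of values at least twice. Being locally Lipschitz, $w$ maps null sets to null sets. So it is not one-to-one outside any null set, and (c) fails. ∎

The last proof adapts Bourgain's series of distance functions [2] and his use of convex combinations of slices [3].

**Proof of Theorem 6.** By (F1) there are a separable closed convex set $C_0\subset C$ and $\varepsilon>0$ such that all slices of $C_0$ have diameter greater than $8\varepsilon$.

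No slice of $C_0$ lies within $\varepsilon$ of a finite dimensional subspace. Otherwise it would be covered by finitely many balls of radius $2\varepsilon$. The corresponding balls of $X^{**}$ would cover a weak\* open slice of the weak\* closure of $C_0$, and this slice contains an extreme point $z$. By Choquet's lemma, weak\* open slices form a neighbourhood base at $z$. So one of them is covered by those balls that contain $z$. Its trace on $C_0$ has diameter at most $8\varepsilon$, which is impossible.

Choose finite dimensional subspaces $E_1\subset E_2\subset\cdots$ such that $\operatorname{dist}(x,E_j)\to0$ for all $x\in C_0$. Put
$$F(x)=\sum_{j\ge1}2^{-j}\operatorname{dist}(x,E_j).$$
Let $f=F$ on $C_0$ and $f=-2$ on $C\setminus C_0$.

Suppose that $f+g\circ T$ has a maximum point $x_0$, with $g$, $T$ and $d$ as in the statement. Then $x_0\in C_0$. Put $\theta=\varepsilon/(2d+4)$ and fix $j$ with $\operatorname{dist}(x_0,E_j)<\theta$. Let $x^*$ be a subgradient at $x_0$ of the continuous convex function $F-2^{-j}\operatorname{dist}(\cdot,E_j)$, and put $\tilde T=(T,x^*):X\to\mathbf R^{d+1}$.

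By Carathéodory's theorem, $\tilde Tx_0=\sum_{i=1}^{d+2}\lambda_ip_i$ is a convex combination of extreme points of the closure of $\tilde T(C_0)$, with $\lambda_1\ge1/(d+2)$. Given $\eta>0$, there are slices $S_i$ of $C_0$ on which $\|\tilde Tx-p_i\|<\eta$. Choose $y_i\in S_i$ for $i\ge2$. Then choose $y_1\in S_1$ at distance greater than $\varepsilon$ from $E_j+\operatorname{span}\{y_i:i\ge2\}$.

The point $y=\sum\lambda_iy_i\in C_0$ satisfies $\|\tilde Ty-\tilde Tx_0\|<\eta$ and $\operatorname{dist}(y,E_j)\ge2\theta$. Hence
$$f(y)\ge f(x_0)-\eta+2^{-j}\theta .$$
Since $g$ is continuous, $f(y)+g(Ty)>f(x_0)+g(Tx_0)$ for small $\eta$, a contradiction. ∎

We end with some examples.

The restriction on $C$ for even $n$ in Theorem 4 is necessary. If $x,-x\in C$ with $x\neq0$, and $f$ is the characteristic function of $\{x,-x\}$, then no small even perturbation gives a strong maximum. (The example closing [8] should accordingly be read with $C=[-1,1]$ instead of $[0,1]$.) The sign matters too. On the unit ball of $\ell_2$, let $f(e_k)=-1/k$ and $f=-2$ elsewhere. For even $n$, the function $f-\langle x^*,\cdot\rangle^n$ attains its supremum for no $x^*$.

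By Theorem 5, the functions $\sinh t$, $t^{1/3}$ and $\max(t,2t)$ can replace $t$ in Stegall's principle. The functions $e^t$, $\arctan t$ and $\min(t,2t)$ generically give a maximum by Theorem 3, but not always a strong one.

Finally, $C^2$ cannot be replaced by $C^1$ in the last assertion of Theorem 5. Let $k$ be continuous and strictly increasing on $[0,\infty)$, with $k'=0$ almost everywhere and $t^2\le k(t)\le3t^2$. Put
$$h(t)=t^2\quad(t\ge0),\qquad h(t)=\int_0^{|t|}\frac{k(u)}u\,du\quad(t<0).$$
Then $h$ is of class $C^1$ and satisfies (a) and (b). Both functions $h(\pm e^s)$ are strictly convex, so no $h_\mu$ has a local maximum. The function $th'(t)$ takes every positive value twice. However, $k$ maps a set of full measure onto a null set, which $2t^2$ avoids for almost every $t>0$. So (c) holds, and Stegall's principle is valid for this $h$, although it fails for $t^2$.
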